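\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ar}{\mathit{Ar}}
\newcommand{\att}{\rightarrow}
\newcommand{\Gr}{\mathit{Gr}}
\newcommand{\Conc}{\mathit{Conc}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\AS}{\mathit{AS}}
\newcommand{\Fm}{F_{\textnormal{ASPIC}-}}
\newcommand{\Fp}{F_{\textnormal{ASPIC}+}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}
\sloppy

\title{Robust Attack-Only Semantics for Rational Unrestricted Rebuttal
Cannot Go Beyond the Grounded Extension}
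\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With unrestricted rebuttal, ASPIC-style argumentation satisfies the closure and consistency postulates under the grounded semantics, but not under the complete, preferred or stable semantics. Cramer and Bhadra responded by adding a relation of deductive joint support to the attack graph. This leaves open whether a better semantics for the attack graph alone would have been enough. We answer this question for finite argumentation frameworks. Call a semantics \emph{robust} if it disregards arguments that attack nothing, and disregards an attack whenever its target has another attacker that is at least as hard to counter. Dung's four semantics and the ideal semantics are robust. We prove that a robust semantics under which ASPIC$-$, with undercuts and transposition, satisfies the postulates never accepts an argument outside the grounded extension. Admissibility is not assumed. Hence the grounded semantics is the only such semantics that satisfies reinstatement and always has an extension. Robustness cannot be omitted: we give a non-robust semantics with multiple extensions under which ASPIC$-$ satisfies the postulates. For restricted rebuttal, we determine exactly which conflict-free semantics that disregard non-attacking arguments satisfy the postulates together with subargument closure. It follows that no directional, naive-based semantics that accepts an argument on an odd cycle satisfies them, with either form of rebuttal.
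\end{abstract}

\section{Introduction}

Formal argumentation usually divides its work into two stages. Structured argumentation builds arguments from rules and determines which of them attack which. Abstract argumentation, which goes back to Dung~\cite{dung1995}, then forgets everything except the resulting graph, called an \emph{argumentation framework} (\emph{AF}), and applies an \emph{argumentation semantics} to select sets of acceptable arguments. The division is justified to the extent that the graph contains the information needed for this selection.

In ASPIC-style frameworks the rules are strict or defeasible, and the graph depends on when an argument may be rebutted. The \emph{restricted rebuttal} of ASPIC+~\cite{prakken2010} can only be aimed at the conclusion of a defeasible rule. The \emph{unrestricted rebuttal} of ASPIC$-$~\cite{caminada2014} can be aimed at any conclusion that depends on a defeasible rule. The two can be compared by means of the rationality postulates of Caminada and Amgoud~\cite{caminada2007}, which require the accepted conclusions to be consistent and closed under the strict rules. When the strict rules are closed under transposition, restricted rebuttal satisfies the postulates for all complete extensions. Unrestricted rebuttal satisfies them for the grounded extension, but not for all preferred extensions~\cite{caminada2007,caminada2011,caminada2017}.

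Cramer and Bhadra~\cite{cramer2020} proposed to overcome this limitation by giving the abstract stage more information, namely a relation of \emph{deductive joint support} that records the applications of strict rules. They also suggested this relation as a way of obtaining closure under naive-based semantics such as CF2. Cramer and Friese~\cite{cramer2026} pointed out a gap in that work concerning strict rules without antecedents. By combining joint support with the generalized rebuttal of Heyninck and Stra{\ss}er~\cite{heyninck2017}, they obtained five postulates under a version of the preferred semantics. This line of work shows what can be achieved with support. It does not show that the attack graph is insufficient. The negative results known to us are counterexamples for particular semantics, and they leave room for some other credulous semantics that works for ASPIC$-$ as it stands.

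In this paper we close off this possibility for all semantics that disregard two kinds of redundancy in a graph. The first is an argument that attacks nothing. The second is an attack from $z$ on $b$ when $b$ has another attacker $a$ such that every attacker of $a$ also attacks $z$. We call such semantics \emph{robust}. For finite AFs, and with the postulates required of all consistent systems that are closed under transposition, we prove the following.
\begin{itemize}
\item A robust semantics under which ASPIC$-$ satisfies the postulates accepts only grounded arguments, in every AF. If it also satisfies reinstatement and always has an extension, it is the grounded semantics (Theorem~\ref{thm:main}). This is a converse to the theorem of Caminada and Amgoud. It rests on a statement that does not assume robustness: redundant material can be added to any AF so that no semantics satisfying the postulates accepts any of its non-grounded arguments (Theorem~\ref{thm:padding}).
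\item Without robustness the uniqueness fails. ASPIC$-$ satisfies the postulates under a semantics that agrees with the preferred semantics on all AFs without mutual attacks (Theorem~\ref{thm:firm}).
\item For restricted rebuttal, a conflict-free semantics that disregards the first kind of redundancy satisfies the postulates and subargument closure iff its extensions meet a simple condition on their sets of attackers (Theorem~\ref{thm:restricted}). This condition does not imply admissibility, but it excludes every directional, naive-based semantics that accepts an argument on an odd cycle (Corollary~\ref{cor:naive}).
\end{itemize}
So, under these assumptions, neither of the two aims for which Cramer and Bhadra introduced joint support can be reached by changing the semantics alone.

Section~\ref{sec:prelim} recalls the necessary background. Section~\ref{sec:robust} introduces robustness and carries out the graph-theoretic part of our construction. Section~\ref{sec:unrestricted} applies it to unrestricted rebuttal, and Section~\ref{sec:restricted} treats restricted rebuttal and naive-based semantics. Section~\ref{sec:conclusion} discusses the scope of the results and some open questions.

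\section{Preliminaries on Semantics and Argumentation Systems}
\label{sec:prelim}

We begin with the abstract notions, most of which are due to Dung~\cite{dung1995}. All AFs in this paper are finite.

\begin{definition}
An \emph{AF} is a pair $F=(\Ar,\att)$ with $\Ar$ a finite set and ${\att}\subseteq\Ar\times\Ar$. We write $b^-$, or $b^-_F$, for the set of attackers of $b$, and $E^-$ for $\bigcup_{b\in E}b^-$. An \emph{argumentation semantics} is a function $\sigma$ that assigns to each AF $F$ a set $\sigma(F)\subseteq 2^{\Ar}$ of \emph{extensions} and is invariant under isomorphisms of AFs.
\end{definition}

\begin{definition}
A set $E\subseteq\Ar$ \emph{attacks} $b$ iff one of its members does. It is \emph{conflict-free} iff it attacks none of its members, and it \emph{defends} $b$ iff it attacks every member of $b^-$. It is a \emph{complete extension} iff it is conflict-free and consists of exactly the arguments that it defends. The \emph{grounded extension} $\Gr(F)$ is the least complete extension, and the \emph{preferred extensions} are the maximal ones. A complete extension is \emph{stable} iff it attacks all arguments outside it. The \emph{ideal extension}~\cite{dung2007} is the greatest complete extension contained in all preferred extensions.
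\end{definition}

We use two standard facts. First, $\Gr(F)$ is the union of the increasing sequence in which $G_0=\emptyset$ and $G_{k+1}$ is the set of arguments defended by $G_k$~\cite{dung1995}. Second, call $\lambda:\Ar\to\{0,\frac12,1\}$ a \emph{complete labelling} iff
\begin{equation}\label{eq:lab}
\lambda(b)=1-\max\{\lambda(a)\mid a\in b^-\}\qquad\text{for all }b\in\Ar,
\end{equation}
where $\max\emptyset=0$. Then $\lambda\mapsto\lambda^{-1}(1)$ is a bijection between complete labellings and complete extensions~\cite{caminada2006}. Inclusion of extensions corresponds to the order in which $\lambda\sqsubseteq\lambda'$ iff $\lambda'$ agrees with $\lambda$ wherever $\lambda\neq\frac12$. The stable extensions correspond to the labellings that omit the value $\frac12$.

The following principles are taken from Baroni and Giacomin~\cite{baroni2007}.

\begin{definition}
A semantics is \emph{conflict-free} iff all its extensions are. It satisfies \emph{reinstatement} iff each extension contains every argument that it defends. It satisfies \emph{CF-reinstatement} iff each extension $E$ contains every argument $b$ that it defends and for which $E\cup\{b\}$ is conflict-free.
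\end{definition}

For structured argumentation we use the preference-free setting of~\cite{cramer2020}. We identify $\neg\neg\varphi$ with $\varphi$ and regard the antecedents of a rule as a set.

\begin{definition}
An \emph{argumentation system} $\AS=(R_s,R_d,n)$ consists of a finite set $R_s$ of strict rules $\varphi_1,\dots,\varphi_k\mapsto\psi$, a finite set $R_d$ of defeasible rules $\varphi_1,\dots,\varphi_k\Mapsto\psi$ (with $k\geq0$ in both cases), and a partial function $n$ that assigns formulas as names to defeasible rules.

An \emph{argument} $A$ is formed from a rule, its \emph{top rule}, and one argument $A_i$ with conclusion $\varphi_i$ for each antecedent $\varphi_i$ of that rule. Its conclusion $\Conc(A)$ is the consequent of the rule, and its set of \emph{subarguments} is $\Sub(A)=\{A\}\cup\bigcup_i\Sub(A_i)$. An argument is \emph{defeasible} iff it uses a defeasible rule, and \emph{strict} otherwise. We put $\Conc(E)=\{\Conc(A)\mid A\in E\}$.
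\end{definition}

\begin{definition}
Let $A,B$ be arguments and $B'\in\Sub(B)$.
\begin{itemize}
\item $A$ \emph{undercuts} $B$ on $B'$ iff the top rule $r$ of $B'$ is defeasible and $\Conc(A)=\neg n(r)$.
\item $A$ \emph{unrestrictedly rebuts} $B$ on $B'$ iff $B'$ is defeasible and $\Conc(A)=\neg\Conc(B')$.
\item $A$ \emph{restrictedly rebuts} $B$ on $B'$ iff the top rule of $B'$ is defeasible and $\Conc(A)=\neg\Conc(B')$.
\end{itemize}
The AFs $\Fm(\AS)$ and $\Fp(\AS)$ consist of all arguments of $\AS$. Their attacks are the undercuts together with the unrestricted and the restricted rebuttals, respectively.
\end{definition}

\begin{definition}
An argumentation system is \emph{regular} iff it has finitely many arguments, no two strict arguments have conclusions $\varphi$ and $\neg\varphi$, and $R_s$ is \emph{closed under transposition}. The last condition means that if $\Gamma\mapsto\psi$ is in $R_s$ and $\varphi\in\Gamma$, then $(\Gamma\setminus\{\varphi\})\cup\{\neg\psi\}\mapsto\neg\varphi$ is in $R_s$.
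\end{definition}

The first three of the following postulates come from~\cite{caminada2007}. For the fourth, see~\cite{prakken2010}.

\begin{definition}
ASPIC$-$ satisfies one of the following postulates \emph{under $\sigma$} iff the stated condition holds for every regular system $\AS$ and every $E\in\sigma(\Fm(\AS))$. The definition for ASPIC+ is analogous.
\begin{itemize}
\item \emph{Closure:} $\Conc(E)$ is closed under $R_s$.
\item \emph{Direct consistency:} $\Conc(E)$ contains no pair $\varphi,\neg\varphi$.
\item \emph{Indirect consistency:} the closure of $\Conc(E)$ under $R_s$ contains no such pair.
\item \emph{Subargument closure:} $\Sub(A)\subseteq E$ for all $A\in E$.
\end{itemize}
We say that ASPIC$-$ or ASPIC+ is \emph{rational under $\sigma$} iff it satisfies the first three.
\end{definition}

Closure and direct consistency together imply indirect consistency. Requiring the postulates only of regular systems without preferences makes our negative results stronger, since these results then apply to every larger class of systems as well.

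\section{Abstract Argumentation with Redundant Arguments and Attacks}
\label{sec:robust}

Suppose that $a$ and $z$ both attack $b$, and that every counterargument to $a$ is also a counterargument to $z$. Whoever defends $b$ against $a$ has thereby defended it against $z$, so the attack from $z$ adds nothing. This idea is familiar. It underlies the elimination of non-minimal rules from logic programs, which Brass and Dix~\cite{brass1999} use as a condition on semantics, and the removal of redundant arguments from claim-augmented and assumption-based frameworks~\cite{dvorak2020,lehtonen2024}. We need the following version of it.

\begin{definition}
An argument is \emph{idle} iff it attacks no argument. Let $F'$ result from $F$ by deleting an attack $z\att b$. This attack is \emph{dominated} (by $a$) iff $b$ has an attacker $a\neq z$ such that $a^-\subseteq z^-$ holds both in $F$ and in $F'$. In that case we also say that $F$ results from $F'$ by adding a dominated attack.
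\end{definition}

\begin{definition}
A semantics $\sigma$ \emph{ignores idle arguments} iff $\sigma(F')=\{E\setminus\{z\}\mid E\in\sigma(F)\}$ whenever $F'$ results from $F$ by deleting an idle argument $z$. It \emph{ignores dominated attacks} iff $\sigma(F')=\sigma(F)$ whenever $F'$ results from $F$ by deleting a dominated attack. It is \emph{robust} iff it has both properties.
\end{definition}

Ignoring idle arguments is a special case of directionality~\cite{baroni2007}.

\begin{lemma}\label{lem:standard}
The complete, grounded, preferred, stable and ideal semantics are robust.
\end{lemma}

\begin{proof}
If $z$ is idle, then $\lambda(z)$ does not occur on the right-hand side of any equation in~\eqref{eq:lab}. So every complete labelling of the AF without $z$ extends uniquely to $z$. This bijection preserves and reflects both $\sqsubseteq$ and the absence of the value $\frac12$. All five semantics are determined by these two notions.

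Now let $z\att b$ be dominated by $a$. In a complete labelling of either of the two AFs, $a^-\subseteq z^-$ gives $\lambda(z)\leq\lambda(a)$. Hence the maximum in the equation for $b$ is the same with and without $z$, and the two AFs have the same complete labellings.
\end{proof}

\begin{definition}
An AF $H$ is a \emph{padding} of $F$ iff $F$ can be obtained from $H$ by finitely many steps, each of which deletes an idle argument, deletes a dominated attack or adds a dominated attack.
\end{definition}

If $\sigma$ is robust and $H$ is a padding of $F=(\Ar,\att)$, induction on the number of steps gives
\begin{equation}\label{eq:pad}
\sigma(F)=\{E\cap\Ar\mid E\in\sigma(H)\}.
\end{equation}

\begin{example}\label{ex:dilemmas}
The following AF is a padding of the AF that consists of the two unrelated mutual attacks $a\leftrightarrow a'$ and $b\leftrightarrow b'$.
\begin{center}
\begin{tikzpicture}[>=latex,thick,
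  arg/.style={circle,draw,minimum size=7mm,inner sep=0pt,font=\small}]
\node[arg] (a) at (-3,0) {$a$};
\node[arg] (y) at (-1,0) {$y$};
\node[arg] (z) at (1,0) {$z$};
\node[arg] (b) at (3,0) {$b$};
\node[arg] (ap) at (-1,1.2) {$a'$};
\node[arg] (bp) at (1,-1.2) {$b'$};
\draw[<->] (a) to (y);
\draw[<->] (y) to (z);
\draw[<->] (z) to (b);
\draw[<->] (a) to (ap);
\draw[<->] (b) to (bp);
\draw[->] (ap) to (z);
\draw[->] (bp) to (y);
\end{tikzpicture}
\end{center}
Both attacks from $y$ are dominated by $a'$, and both attacks from $z$ are dominated by $b'$. Once these four attacks are deleted, $y$ and $z$ are idle.
\end{example}

We now associate a particular padding with every AF. Its shape is chosen so that it is the graph of many argumentation systems at once, as we shall see in the next section.

\begin{definition}\label{def:star}
Let $F=(\Ar,\att)$ be an AF and $S=\Ar\setminus\Gr(F)$. The AF $F^*$ contains the arguments of $F$ and the new arguments
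\[
Q_a,\quad U_i,\quad X_{x,i},\quad Y_{x,i},\quad Z_{x,i,x'}
\qquad(a\in\Ar,\ \ x,x'\in S,\ \ i\in\{0,1\}).
\]
For $i\in\{0,1\}$ and $x\in S$ put
\begin{gather*}
\XX_i=\{X_{v,i}\mid v\in S\},\qquad \YY_i=\{Y_{v,i}\mid v\in S\},\qquad \YY=\YY_0\cup\YY_1,\\
\ZZ_x=\{Z_{v,j,x}\mid v\in S,\ j\in\{0,1\}\},\qquad D_x=x_F^-\cup\YY\cup\ZZ_x .
\end{gather*}
The attacks of $F^*$ are given by the following table.
\[
\begin{array}{l|l}
\text{argument}&\text{attackers in }F^*\\\hline
Q_a&\{a\}\\
U_i&\YY_{1-i}\\
b\in\Gr(F)&b_F^-\\
x\in S&D_x\\
X_{x,i}&D_x\\
Y_{x,i}&D_x\cup\XX_{1-i}\\
Z_{x,i,x'}&D_x\cup\XX_{1-i}\cup\{x'\}
\end{array}
\]
\end{definition}

Every member of $\YY$ attacks every non-grounded argument of $F$. The point of the next lemma is that all these attacks are nevertheless redundant.

\begin{lemma}\label{lem:padding}
$F^*$ is a padding of $F$.
\end{lemma}

\begin{proof}
No $x\in S$ is defended by $\Gr(F)$. So for each $x\in S$ we can fix an attacker $w_x\in x_F^-$ that $\Gr(F)$ does not attack, that is,
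\begin{equation}\label{eq:w}
(w_x)_F^-\subseteq S.
\end{equation}
We transform $F^*$ into $F$ in four stages, changing one attack at a time. Sets of attackers without a subscript refer to the current AF.

\smallskip\noindent\underline{Stage 1.}
The arguments $Q_a$ and $U_i$ are idle. Delete them.

\smallskip\noindent\underline{Stage 2.}
Let $\ZZ=\bigcup_{x\in S}\ZZ_x$. Every argument attacked by $Z_{x,i,x'}$ is attacked by all of $\YY$, and in particular by $Y_{x,i}$. Moreover $Y_{x,i}^-\subseteq Z_{x,i,x'}^-$. As long as this inclusion is maintained, each attack from $Z_{x,i,x'}$ is dominated by $Y_{x,i}$.

First delete the attacks from $\ZZ$ to arguments outside $\ZZ$. This can only shrink the left-hand side of the inclusion and leaves the right-hand side unchanged. Afterwards no member of $\YY$ has an attacker in $\ZZ$, so the inclusion is also maintained while we delete the attacks within $\ZZ$. The members of $\ZZ$ are now idle. Delete them.

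\smallskip\noindent\underline{Stage 3.}
Now $x$ and $X_{x,i}$ have the same attackers, namely $x_F^-\cup\YY$, and $X_{x,i}$ attacks only members of $\YY$. For each attack $X_{x,i}\att Y$, first add $x\att Y$ if it is absent, and then delete $X_{x,i}\att Y$. The added attack is dominated by $X_{x,i}$ and the deleted one by $x$, because these changes affect only the attackers of $Y$. The arguments $X_{x,i}$ are then idle. Delete them.

\smallskip\noindent\underline{Stage 4.}
The remaining arguments are those in $\Ar\cup\YY$. The members of $\Gr(F)$ have the same attackers as in $F$, and for $x\in S$ we have
\[
x^-=x_F^-\cup\YY,\qquad Y_{x,i}^-=x_F^-\cup\YY\cup S .
\]
First delete the attacks $Y\att x$ with $Y\in\YY$ and $x\in S$. By~\eqref{eq:w} we have $w_x^-\subseteq S\cup\YY\subseteq Y^-$ throughout these deletions, so each of these attacks is dominated by $w_x$. Then delete the attacks $Y\att Y_{x,i}$ with $Y\in\YY$, including the self-attacks. Throughout these deletions $w_x$ attacks $Y_{x,i}$ and $w_x^-\subseteq S\subseteq Y^-$, so each of these attacks is again dominated by $w_x$. The members of $\YY$ are now idle, and deleting them leaves $F$.
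\end{proof}

\section{Unrestricted Rebuttal and the Grounded Semantics}
\label{sec:unrestricted}

Unrestricted rebuttal does not distinguish between applying a strict rule and applying an unnamed defeasible rule to an argument that is already defeasible. A semantics that sees only the graph must therefore guarantee closure under every rule that might have been strict. In this section we exploit this observation for the graph $F^*$, derive the main theorem, and then examine its assumptions.

\begin{definition}\label{def:systems}
Let $F$ and $S$ be as in Definition~\ref{def:star}. Take distinct atoms $p_a,q_a$ for $a\in\Ar$ and $t_i,u_i$ for $i\in\{0,1\}$. The \emph{base rules} are the following defeasible rules:
\[
\begin{array}{ll}
\Mapsto q_a,\ \text{named }\neg p_a & (a\in\Ar),\\
\Mapsto u_i,\ \text{named }t_i & (i\in\{0,1\}),\\
\{q_a\mid a\in b_F^-\}\Mapsto p_b & (b\in\Gr(F)),\\
\{q_a\mid a\in x_F^-\}\cup\{u_0,u_1\}\Mapsto p_x\qquad & (x\in S).
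\end{array}
\]
The \emph{links} are the following pairs of rules, where $\rightsquigarrow$ leaves the type of a rule open:
\[
P_{x,i}=\{p_x\rightsquigarrow t_i,\ \ \neg t_i\rightsquigarrow\neg p_x\}\quad(x\in S,\ i\in\{0,1\}),
\qquad
P=\{t_0\rightsquigarrow\neg t_1,\ \ t_1\rightsquigarrow\neg t_0\}.
\]
For a set $\PP$ of links, the system $\AS_{\PP}$ contains the base rules and the rules of all links. The rules of the links in $\PP$ are strict, and all other rules are defeasible. Only the rules $\Mapsto q_a$ and $\Mapsto u_i$ have names.
\end{definition}

Apart from the atoms $u_i$, the base rules follow the usual translation of an AF into a logic program, with $q_a$ standing for the assumption that $a$ is not accepted.

\begin{lemma}\label{lem:graph}
For every set $\PP$ of links, $\AS_{\PP}$ is regular and $\Fm(\AS_{\PP})$ is isomorphic to $F^*$. The isomorphisms can be chosen so that the conclusion of each argument of $F^*$ does not depend on $\PP$, and so that each $b\in\Ar$ has conclusion $p_b$.
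\end{lemma}

\begin{proof}
There is exactly one argument for each of $q_a$, $u_i$ and $p_b$. We identify these with $Q_a$, $U_i$ and $b$. The arguments for $t_i$ are
\[
X_{x,i}:\ x\rightsquigarrow t_i\qquad(x\in S).
\]
Hence the arguments for $\neg t_{1-i}$ and for $\neg p_{x'}$ are, respectively,
\[
Y_{x,i}:\ X_{x,i}\rightsquigarrow\neg t_{1-i}
\qquad\text{and}\qquad
Z_{x,i,x'}:\ Y_{x,i}\rightsquigarrow\neg p_{x'} .
\]
No rule has an antecedent $\neg p_{x'}$, so there are no further arguments. Every argument uses a base rule and is thus defeasible. The two rules of a link are transpositions of each other. So $\AS_{\PP}$ is regular.

For each argument $B$ we list the arguments that attack it on $B$ itself. The argument $Q_a$ is undercut by $a$, and $U_i$ is undercut by the members of $\YY_{1-i}$. An argument $x\in S$ is rebutted by the members of $\ZZ_x$. The argument $X_{x,i}$ is rebutted by the members of $\YY_{1-i}$, the argument $Y_{x,i}$ by the members of $\XX_{1-i}$, and $Z_{x,i,x'}$ by $x'$. There are no others. Collecting these attackers over all subarguments yields the table of Definition~\ref{def:star}. In particular, each $x\in S$ is attacked by all of $\YY$ because it has both $U_0$ and $U_1$ as subarguments.
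\end{proof}

The next theorem does not assume robustness.

\begin{theorem}\label{thm:padding}
Let $\sigma$ be a semantics for which at least one of the following holds:
\begin{itemize}
\item[(a)] ASPIC$-$ satisfies closure and direct consistency under $\sigma$;
\item[(b)] ASPIC$-$ satisfies closure under $\sigma$, and $\sigma$ is conflict-free;
\item[(c)] ASPIC$-$ satisfies indirect consistency under $\sigma$.
\end{itemize}
Then $E\cap\Ar\subseteq\Gr(F)$ for every finite AF $F=(\Ar,\att)$ and every $E\in\sigma(F^*)$. In (a) and (b) it suffices that the postulates hold for the regular systems whose strict rules are one rule with a single antecedent and its transposition.
\end{theorem}

\begin{proof}
Suppose that $E\in\sigma(F^*)$ contains some $x\in S$. By Lemma~\ref{lem:graph}, $E$ is a $\sigma$-extension of $\Fm(\AS_{\PP})$ for every $\PP$, always with the same set $C$ of conclusions, and $p_x\in C$.

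Assume (a) or (b). Closure for $\PP=\{P_{x,0}\}$ gives $t_0\in C$, and closure for $\PP=\{P_{x,1}\}$ gives $t_1\in C$. Closure for $\PP=\{P\}$ then gives $\neg t_1\in C$. This contradicts direct consistency. It also contradicts conflict-freeness, since the arguments for $t_1$ and for $\neg t_1$ rebut each other.

Assume (c), and let $\PP$ consist of all links. Then the closure of $\{p_x\}$ under the strict rules contains $t_1$ and $\neg t_1$, which is again a contradiction.
\end{proof}

Together with Lemma~\ref{lem:padding}, this gives our main result.

\begin{theorem}\label{thm:main}
Let $\sigma$ be a robust semantics.
\begin{enumerate}
\item If ASPIC$-$ is rational under $\sigma$, or more generally if one of the conditions (a)--(c) holds, then every $\sigma$-extension of every finite AF $F$ is a subset of $\Gr(F)$.
\item Suppose that $\sigma$ satisfies reinstatement and gives every finite AF at least one extension. Then ASPIC$-$ is rational under $\sigma$ iff $\sigma(F)=\{\Gr(F)\}$ for every finite AF $F$.
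\end{enumerate}
\end{theorem}

\begin{proof}
Let $E\in\sigma(F)$. By Lemma~\ref{lem:padding} and~\eqref{eq:pad}, $E=E^*\cap\Ar$ for some $E^*\in\sigma(F^*)$. So the first claim follows from Theorem~\ref{thm:padding}.

Under reinstatement, induction on $k$ shows that $G_k\subseteq E$ for all $k$, so that $\Gr(F)\subseteq E$. Together with the first claim, this proves the forward direction of the second. The backward direction is due to Caminada and Amgoud~\cite{caminada2007}, and is also a special case of Theorem~\ref{thm:firm} below.
\end{proof}

The proof shows which information the graph lacks. The systems $\AS_{\PP}$ agree on their arguments, conclusions, subargument relation, undercuts and rebuttals. Theorem~\ref{thm:padding} therefore remains true, with the same proof, for methods of evaluation that may inspect all of these. The systems differ only in which steps are strict, and this is what the support relation of~\cite{cramer2020} records.

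\begin{example}
The mechanism is already visible without undercuts. Take the defeasible rules $\Mapsto p$, $\Mapsto\neg p$, $\Mapsto q$ and $\Mapsto\neg q$, and call the corresponding arguments $a$, $a'$, $b$ and $b'$. These are two unrelated dilemmas, and one would like to be able to accept $a$ together with $b$. Now add the strict rules $q\mapsto\neg p$ and $p\mapsto\neg q$. They create the arguments $y:b\mapsto\neg p$ and $z:a\mapsto\neg q$, and the graph becomes the padding of Example~\ref{ex:dilemmas}. Accepting $a$ and $b$ now violates indirect consistency. A robust semantics that avoids this must also refuse to accept $a$ and $b$ when the dilemmas are unrelated. Since $\{a,b\}$ is stable in the padding, the example also excludes every semantics, robust or not, that retains all stable extensions.
\end{example}

We next show that Theorem~\ref{thm:main} fails if the condition on dominated attacks is dropped. In the example, $a$ is defended against $y$ only by an attack that $y$ returns. Forbidding this pattern is enough to secure the postulates.

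\begin{definition}
A complete extension $E$ is \emph{firm} iff every $y\in E^-$ has an attacker in $E$ that $y$ does not attack. The \emph{firm semantics} selects all firm extensions.
\end{definition}

\begin{lemma}\label{lem:firm}
The grounded extension is firm. If no two distinct arguments attack each other, every complete extension is firm. The firm semantics ignores idle arguments.
\end{lemma}

\begin{proof}
Let $y$ attack a member of $\Gr(F)$. Take the least $k$ such that some $x\in G_k$ attacks $y$. If $y$ attacked $x$, then $G_{k-1}$ would attack $y$, contrary to the choice of $k$. This proves the first claim. The second holds because a complete extension is conflict-free and attacks all of its attackers.

For the third, let $z$ be idle and $E$ complete. By Lemma~\ref{lem:standard} it suffices to show that $E$ is firm iff $E\setminus\{z\}$ is firm in the AF without $z$. Since $z$ attacks nothing, the two conditions can differ only for an attacker $y$ of $z\in E$ that attacks no member of $E\setminus\{z\}$. Such a $y$ has an attacker in $E\setminus\{z\}$, because $E$ defends $z$, and it does not attack that attacker.
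\end{proof}

\begin{theorem}\label{thm:firm}
ASPIC$-$ is rational under every semantics all of whose extensions are firm.
\end{theorem}

\begin{proof}
Let $\AS$ be regular and let $E$ be a firm extension of $\Fm(\AS)$. Two arguments with conclusions $\varphi$ and $\neg\varphi$ are not both strict, so one of them rebuts the other. As $E$ is conflict-free, direct consistency follows.

For closure, let $\varphi_1,\dots,\varphi_k\mapsto\psi$ be a strict rule with all antecedents in $\Conc(E)$. For each $i$ choose $A_i\in E$ with conclusion $\varphi_i$, taking a strict argument whenever $E$ contains one with that conclusion. Let $C$ be the argument $A_1,\dots,A_k\mapsto\psi$. Since $E$ is complete, it suffices to show that $E$ attacks every attacker $B$ of $C$.

This is clear if $B$ attacks some $A_i$. Otherwise $B$ rebuts $C$ on $C$. Then $\Conc(B)=\neg\psi$ and some $A_j$ is defeasible. By transposition there is an argument $T$ with conclusion $\neg\varphi_j$ and a strict top rule, whose immediate subarguments are $B$ and some of the $A_i$. Since $T$ rebuts $A_j$, firmness provides $A\in E$ that attacks $T$ and is not attacked by $T$.

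Suppose that $A$ attacks $T$ on $T$. Then $\Conc(A)=\varphi_j$, and $A$ is defeasible by the choice of $A_j$. But then $T$ rebuts $A$, a contradiction. So $A$ attacks an immediate subargument of $T$. By conflict-freeness this is not one of the $A_i$, and hence $A$ attacks $B$.
\end{proof}

In particular, ASPIC$-$ is rational under the semantics that selects the maximal firm extensions, which agrees with the preferred semantics on AFs without mutual attacks. The firm semantics itself has non-grounded extensions on a directed cycle of length four, although it meets every assumption of Theorem~\ref{thm:main} except that of ignoring dominated attacks.

\section{Restricted Rebuttal and Naive-Based Semantics}
\label{sec:restricted}

Under restricted rebuttal all five semantics of Lemma~\ref{lem:standard} satisfy the postulates. So the collapse in Theorem~\ref{thm:main} depends on the form of rebuttal and is not caused by robustness alone. In this section we determine what the postulates require of a semantics when rebuttal is restricted.

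\begin{definition}
A set $E$ of arguments is \emph{saturated} iff it contains every argument $c$ with $c^-\subseteq E^-$.
\end{definition}

Someone who accepts $E$ has to dismiss all objections in $E^-$. Saturation asks them to accept every argument that faces only these objections. Complete extensions are saturated, but a saturated set need not attack its attackers. The following lemma observes that saturation is all that the usual transposition argument~\cite{caminada2007} needs.

\begin{lemma}\label{lem:sufficient}
If all extensions of $\sigma$ are conflict-free and saturated, then ASPIC+ is rational and satisfies subargument closure under $\sigma$.
\end{lemma}

\begin{proof}
Let $\AS$ be regular and $E\in\sigma(\Fp(\AS))$. If $A\in E$ and $B\in\Sub(A)$, then $B^-\subseteq A^-\subseteq E^-$, so $B\in E$. If $C$ results from applying a strict rule to $A_1,\dots,A_k\in E$, then under restricted rebuttal $C^-=A_1^-\cup\dots\cup A_k^-\subseteq E^-$, so $C\in E$. This proves subargument closure and closure.

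Suppose that direct consistency fails. By regularity there is a defeasible $A\in E$ with $\neg\Conc(A)\in\Conc(E)$. Choose one with as few subarguments as possible. Its top rule is strict, since $E$ is conflict-free. Its immediate subarguments $A_1,\dots,A_k$ are in $E$, and one of them, say $A_j$, is defeasible. Transposition and closure give $\neg\Conc(A_j)\in\Conc(E)$, contrary to the choice of $A$.
\end{proof}

The converse holds for both forms of rebuttal.

\begin{lemma}\label{lem:necessary}
Let $\sigma$ ignore idle arguments. If ASPIC+ or ASPIC$-$ satisfies closure and subargument closure under $\sigma$, then every $\sigma$-extension of every finite AF is saturated.
\end{lemma}

\begin{proof}
Let $F=(\Ar,\att)$, $E\in\sigma(F)$ and $c\in\Ar$ with $c^-\subseteq E^-$. Consider the system with the defeasible rules $\Mapsto q_a$, named $\neg p_a$, for $a\in\Ar$, and the unnamed defeasible rules $\{q_a\mid a\in b^-\}\Mapsto p_b$ for $b\neq c$. Its strict rules are $K\setminus\{\ell\}\mapsto\neg\ell$ for $\ell\in K$, where $K=\{q_a\mid a\in c^-\}\cup\{\neg p_c\}$. These are closed under transposition.

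No rule concludes $\neg p_c$, so the only applicable strict rule is $\{q_a\mid a\in c^-\}\mapsto p_c$. Thus there is one argument $Q_a$ for each $q_a$, one argument for each $p_b$, which we identify with $b$, and no other argument. All conclusions are atoms, so the system is regular and has no rebuttals. Its graph is $F$ together with the idle arguments $Q_a$, where $Q_a$ is attacked by $a$.

Hence this graph has a $\sigma$-extension $E'$ with $E'\cap\Ar=E$. Every $a\in c^-$ attacks some $b\in E$, so $Q_a\in\Sub(b)\subseteq E'$. Closure now gives $p_c\in\Conc(E')$, that is, $c\in E$.
\end{proof}

The two lemmas yield the following characterization.

\begin{theorem}\label{thm:restricted}
Let $\sigma$ be a conflict-free semantics that ignores idle arguments. Then ASPIC+ is rational and satisfies subargument closure under $\sigma$ iff every $\sigma$-extension of every finite AF is saturated.
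\end{theorem}

The naive-based semantics CF2~\cite{baroni2005}, stage2~\cite{dvorak2016} and SCF2~\cite{cramer2019} are directional, so they ignore idle arguments. Their extensions are maximal conflict-free sets, so they satisfy CF-reinstatement. They also accept arguments on a cycle of length three. No repair that looks only at attacks can keep these three features.

\begin{corollary}\label{cor:naive}
Let $\sigma$ be conflict-free, ignore idle arguments and satisfy CF-reinstatement. If ASPIC+ or ASPIC$-$ satisfies closure and subargument closure under $\sigma$, then $\sigma$ satisfies reinstatement, and no directed cycle of odd length has a non-empty $\sigma$-extension.
\end{corollary}

\begin{proof}
Let $E\in\sigma(F)$ defend $c$. Add to $F$ an idle argument $e$ with $e^-=c^-$, and let $E'$ be an extension of the new AF with $E'\setminus\{e\}=E$. Then $E'$ defends $e$. No attacker of $e$ is in $E$, since $E$ attacks all of them and is conflict-free. So $E'\cup\{e\}$ is conflict-free, and $e\in E'$ by CF-reinstatement. By Lemma~\ref{lem:necessary}, $E'$ is saturated, whence $c\in E$.

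On a cycle $a_0\att a_1\att\dots\att a_{m-1}\att a_0$, an extension containing $a_i$ therefore contains $a_{i+2}$, with indices taken modulo $m$. For odd $m$ it then contains the whole cycle, contrary to conflict-freeness.
\end{proof}

\begin{example}
Consider the cycle $a\att b\att c\att a$ with a further attack $a\att e$. The set $\{c,e\}$ is a CF2 extension, but it is not saturated, because $b^-=e^-$. The maximal sets among those that are conflict-free and saturated are $\{a\}$, $\{b,e\}$ and $\{c\}$. By Lemma~\ref{lem:sufficient}, selecting such maximal sets in every AF gives a semantics under which ASPIC+ is rational. So arguments on odd cycles can be accepted without a support relation, at the price of giving up CF-reinstatement.
\end{example}

\section{Conclusion and Future Work}
\label{sec:conclusion}

It was known that ASPIC$-$ satisfies closure and consistency under the grounded semantics and fails them under the usual credulous semantics. We have shown that, on finite AFs, no robust semantics that satisfies these postulates accepts anything beyond the grounded extension. Credulous reasoning in ASPIC$-$ thus requires either a semantics that reacts to redundant parts of the graph, as the firm semantics does, or more information than the graph provides, such as the deductive joint support of Cramer and Bhadra. For restricted rebuttal and conflict-free semantics that ignore idle arguments, saturation is the exact condition for the postulates and subargument closure. It rules out variants of CF2 that keep directionality, CF-reinstatement and acceptance on odd cycles while using attacks alone.

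The systems in our main construction use undercuts, contain self-attacking arguments and have freely chosen strict rules. Our results make no claim about semantics that are required to satisfy the postulates only on a class that excludes these systems. The most interesting such class is the one in which the strict rules must contain a whole logical consequence relation and rebuttal is generalized, as in~\cite{cramer2026}. There the graphs are infinite, and we do not know how much of the support relation can be recovered from them.

A second open question concerns the semantics that ignore idle arguments but not dominated attacks. Firmness is sufficient for ASPIC$-$ to be rational under such a semantics, and saturation is necessary if subargument closure is required too. An exact condition would give a counterpart of Theorem~\ref{thm:restricted} for unrestricted rebuttal.

\end{document}
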